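\documentclass[journal,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Fr}{\mathrm{Fr}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\rad}{\mathfrak{R}}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{A Cauchy--Schwarz Proof of the Distribution-Free Bound for Orthogonal Inductive Matrix Completion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give an elementary proof of the distribution-free generalization theorem of Ledent, Alves and Kloft for orthogonal inductive matrix completion (OMIC). The original proof rests on a bound of Shamir and Shalev-Shwartz, and through it on Lata\l a's theorem on the norm of a random matrix. We replace both by the Cauchy--Schwarz inequality and a count of pairs of observations. The idea is to assign each observation to its row or to its column, whichever was sampled more often. No spectral norm of a random matrix is estimated, no threshold is tuned, and the constant improves. We also give a short proof of the convergence theorems for the OMIC algorithm, along standard lines.
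\end{abstract}

\section{Introduction and related work}

In matrix completion we predict the entries of a matrix, such as a table of user--item ratings, from a sample of them. The sample is seldom uniform: some users rate far more than others, and some items are far more popular. It is therefore useful to have guarantees that hold for every sampling distribution.

Ledent, Alves and Kloft~\cite{omic} prove such a guarantee for OMIC, a model that writes the matrix as a sum of orthogonal components describing biases, communities and individual preferences. This is Theorem~E.1 in the arXiv version of their paper, where it is introduced as the main result. Its difficulty lies in one estimate, which they import from the literature. If $W$ ranges over the $p\times q$ matrices with nuclear norm at most $t$ and entries in $[-C,C]$, and the $\sigma_\alpha$ are independent uniform signs, then
\begin{equation}\label{eq:intro}
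\E\sup_W\sum_{\alpha=1}^N\sigma_\alpha W_{i_\alpha,j_\alpha}
=O\Big(\sqrt{tCN(\sqrt p+\sqrt q)}\Big).
\end{equation}
The usual approach to~\eqref{eq:intro} passes by duality to the spectral norm of a random matrix $\Xi$. We show that the Euclidean lengths of the columns of $\Xi^\top\Xi$ are enough. Their second moments can be bounded by counting.

This paper does the following.
\begin{enumerate}
\item We prove~\eqref{eq:intro} from scratch, with constant $2$, for every fixed list of positions (Lemma~\ref{lem:key}). This proof is the new part of the paper.
\item We deduce both the nuclear-norm form and the rank form of the main result of~\cite{omic}, with a smaller constant (Theorem~\ref{thm:main}). The only learning-theoretic facts we quote are symmetrization, contraction and McDiarmid's inequality, which also underlie the original proof.
\item We derive the two convergence theorems of~\cite{omic} from a single inequality (Theorem~\ref{thm:conv}).
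\end{enumerate}
The separate bounds of~\cite{omic} for distributions with uniform marginals are not considered here.

\subsection{Related work}

The closest work is that of Shamir and Shalev-Shwartz~\cite{sss}, to whom~\eqref{eq:intro} is due. They separate the entries sampled more often than a threshold from the others. They bound the contribution of the first kind directly, treat the second kind with Lata\l a's theorem~\cite{latala}, and optimize the threshold. One can substitute a net argument or a Gaussian comparison inequality for Lata\l a's theorem, but the threshold and the spectral-norm estimate remain. Their method also handles a bounded loss without a constraint on the entries. We do not reprove that variant, and do not need it, because the theorem of~\cite{omic} constrains the entries.

Hazan, Kale and Shalev-Shwartz~\cite{hks} prove an online analogue of~\eqref{eq:intro}, with an extra logarithmic factor, using matrix multiplicative weights. They also prove a matching lower bound on the sample complexity. We borrow from them the observation that $(W^\top W)^{1/2}$ has short columns when $W$ has bounded entries. Our other device, assigning each edge of a graph to its endpoint of larger degree, is familiar from subgraph counting; see Chiba and Nishizeki~\cite{cn}. We know of no earlier proof of~\eqref{eq:intro} that combines the two.

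Distribution-free bounds have also been obtained for weighted trace norms~\cite{foygel}, general side information~\cite{fine} and Schatten quasi-norms~\cite{deep}. These carry logarithmic factors, which the theorem considered here does not.

The convergence proof in~\cite{omic} adapts the analysis of SoftImpute~\cite{soft}. Ours is the standard proximal gradient argument~\cite{bt,beck} (see also~\cite[Theorem~8.5]{chewi}), combined with the description of singular value thresholding in~\cite{ccs}. We claim no new method for that part.

\section{The model and the optimization procedure}

We write $[m]=\{1,\dots,m\}$ and $\langle A,B\rangle=\operatorname{Tr}(A^\top B)$. The Frobenius, nuclear and spectral norms are $\|\cdot\|_{\Fr}$, $\|\cdot\|_*$ and $\|\cdot\|_{\mathrm{op}}$, and $\|A\|_\infty=\max_{i,j}|A_{i,j}|$. For vectors, $\|\cdot\|$ is the Euclidean norm and the $e_j$ are the standard basis.

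\subsection{Orthogonal inductive matrix completion}

Let $R\in\R^{m\times n}$ be the ground truth. An OMIC model consists of auxiliary matrices $X^{(k)}$ and $Y^{(l)}$ whose concatenations $(X^{(1)},\dots,X^{(K)})$ and $(Y^{(1)},\dots,Y^{(L)})$ are orthogonal matrices of orders $m$ and $n$. For $Z\in\R^{m\times n}$ put $Z^{(k,l)}=(X^{(k)})^\top ZY^{(l)}$. These are the blocks of $Z$ after an orthogonal change of bases, so
\begin{equation}\label{eq:blocks}
Z=\sum_{k,l}X^{(k)}Z^{(k,l)}(Y^{(l)})^\top,
\qquad
\langle Z,W\rangle=\sum_{k,l}\langle Z^{(k,l)},W^{(k,l)}\rangle .
\end{equation}

\subsection{Examples: communities and biases}\label{sec:examples}

For each $k$, fix a partition of $[m]$ such that the rows of $X^{(k)}$ are equal within each cell. Let $p_k$ be the number of cells, and let $\gamma_k$ and $\bar\gamma_k$ be the smallest and largest cell sizes. Define $q_l,\eta_l,\bar\eta_l$ in the same way for $Y^{(l)}$. This puts no restriction on the model, since the partition into singletons is always allowed.

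In the model OMIC+ of~\cite{omic}, the users form $a$ communities and the items form $b$ communities. Here $K=L=2$, and the columns of $X^{(1)}$ and $Y^{(1)}$ are the normalized indicators of the communities. We take the communities as cells for the index $1$ and singletons for the index $2$, so that
\[
(p_1,p_2)=(a,m),\qquad (q_1,q_2)=(b,n).
\]
The model BOMIC is the case $a=b=1$. In BOMIC+ we have $K=L=3$, and the three partitions on each side are the one-cell partition, the communities and the singletons.

\subsection{Convergence guarantees}

Fix a set $\Omega$ of observed entries and weights $\Lambda=(\lambda_{k,l})$ with $\lambda_{k,l}\ge0$. Let $P_\Omega$ set the unobserved entries to zero, and let $P_{\Omega^\perp}=\mathrm{Id}-P_\Omega$. The objective is
\[
\cL(Z)=\tfrac12\|P_\Omega(R-Z)\|_{\Fr}^2+g(Z),
\qquad g(Z)=\sum_{k,l}\lambda_{k,l}\|Z^{(k,l)}\|_* .
\]
The operator $S_\Lambda$ replaces each singular value $s$ of the block $(k,l)$ by $(s-\lambda_{k,l})_+$. The OMIC algorithm iterates
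\begin{equation}\label{eq:iter}
Z^{i+1}=S_\Lambda\big(P_\Omega R+P_{\Omega^\perp}Z^i\big).
\end{equation}
The following statement contains Theorems~II.1 and~II.2 of~\cite{omic}. It is proved in Appendix~\ref{app:conv}.

\begin{theorem}\label{thm:conv}
For every $Z^0$, the sequence~\eqref{eq:iter} converges to a minimizer $Z^\infty$ of $\cL$, and
\[
\cL(Z^i)-\cL(Z^\infty)\le\frac{\|Z^0-Z^\infty\|_{\Fr}^2}{2i}\qquad(i\ge1).
\]
If $Z^0=0$, as in~\cite{omic}, the left side is at most $\|Z^0-Z^\infty\|_{\Fr}^2/(i+1)$ for all $i\ge0$.
\end{theorem}

\section{Generalization bounds}

\subsection{Distribution-free bounds}\label{sec:bounds}

Let $(i_\alpha,j_\alpha,y_\alpha)$, $\alpha\in[N]$, be independent draws from an arbitrary distribution on $[m]\times[n]\times\R$. This includes observations of $R_{i,j}$ corrupted by noise whose law depends on $(i,j)$. Let $\ell:\R^2\to[0,B]$ be a loss that is $L_\ell$-Lipschitz in its first argument. For a matrix $f$ put
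\[
\cR(f)=\E\,\ell(f_{i,j},y),\qquad
\hat\cR(f)=\frac1N\sum_{\alpha=1}^N\ell(f_{i_\alpha,j_\alpha},y_\alpha),
\]
and let $\mathcal E=\cR(R)$. Given numbers $\cM_{k,l},C_{k,l}\ge0$, define
\[
\cF=\Big\{f\in\R^{m\times n}:\ \|f^{(k,l)}\|_*\le\cM_{k,l},\ \
\|X^{(k)}f^{(k,l)}(Y^{(l)})^\top\|_\infty\le C_{k,l}\ \text{ for all }k,l\Big\}.
\]

\begin{theorem}\label{thm:main}
Suppose that $R\in\cF$, and let $\hat f$ minimize $\hat\cR$ over $\cF$. For every $\delta\in(0,1)$, with probability at least $1-\delta$,
\begin{equation}\label{eq:main}
\cR(\hat f)\le\mathcal E+\frac{4L_\ell}{\sqrt N}\sum_{k,l}T_{k,l}\big(\sqrt{p_k}+\sqrt{q_l}\big)^{1/2}
+2B\sqrt{\frac{\log(1/\delta)}{2N}},
\qquad
T_{k,l}=\frac{\sqrt{C_{k,l}\cM_{k,l}}}{(\gamma_k\eta_l)^{1/4}} .
\end{equation}
If $\rank R^{(k,l)}\le r_{k,l}$, one can choose $\cM_{k,l}\le C_{k,l}\sqrt{\bar\gamma_k\bar\eta_l\,p_kq_l\,r_{k,l}}$ while keeping $R\in\cF$. For every such choice,
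\begin{equation}\label{eq:rank}
T_{k,l}\le\Big(\frac{\bar\gamma_k\bar\eta_l}{\gamma_k\eta_l}\Big)^{1/4}C_{k,l}\,(p_kq_l\,r_{k,l})^{1/4}.
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:gen}.

\subsection{Comparison with the original statement and proof}

For OMIC+, let $c$ be the smallest community size and $\mathcal K$ the largest ratio between community sizes. The four terms of Theorem~\ref{thm:main} are then as follows.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{cccc}
\toprule
$(k,l)$ & $\sqrt{p_k}+\sqrt{q_l}$ & bound on $T_{k,l}$ from~\eqref{eq:main} & bound on $T_{k,l}$ from~\eqref{eq:rank}\\
\midrule
$(1,1)$ & $\sqrt a+\sqrt b$ & $c^{-1/2}\sqrt{C_{1,1}\cM_{1,1}}$ & $\mathcal K^{1/2}C_{1,1}(abr_{1,1})^{1/4}$\\
$(1,2)$ & $\sqrt a+\sqrt n$ & $c^{-1/4}\sqrt{C_{1,2}\cM_{1,2}}$ & $\mathcal K^{1/4}C_{1,2}(anr_{1,2})^{1/4}$\\
$(2,1)$ & $\sqrt m+\sqrt b$ & $c^{-1/4}\sqrt{C_{2,1}\cM_{2,1}}$ & $\mathcal K^{1/4}C_{2,1}(mbr_{2,1})^{1/4}$\\
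$(2,2)$ & $\sqrt m+\sqrt n$ & $\sqrt{C_{2,2}\cM_{2,2}}$ & $C_{2,2}(mnr_{2,2})^{1/4}$\\
\bottomrule
\end{tabular}
\end{center}
These are exactly the terms in the two bounds of~\cite[Theorem~E.1]{omic}, whose rank form comes from the same choice of the $\cM_{k,l}$.\footnote{We read that statement with the conventions of its paper's Section~III and notation table. Thus $C_{k,l}$ bounds the entries of the component $X^{(k)}R^{(k,l)}(Y^{(l)})^\top$, and the letter $M$ in the confidence term stands for the sample size $N$.} In place of our factor $4$, that theorem has $6\sqrt{\mathcal C}$, where $\mathcal C$ is Lata\l a's constant. Applied to a single row of $n$ random signs, Lata\l a's inequality reads $\sqrt n\le\mathcal C(\sqrt n+1+n^{1/4})$, which forces $\mathcal C\ge1$. Hence Theorem~\ref{thm:main} implies the original theorem, constants included.

\textbf{Remark:} Our estimate holds for every list of positions, with repetitions allowed. Passing from users to communities is therefore a relabelling. The auxiliary noise model and the Hadamard-product inequality used for this step in~\cite{omic} are not needed.

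\section{Conclusion}

The distribution-free bound for OMIC does not require random matrix theory. Once each observation is assigned to the more frequently sampled of its row and its column, it follows from Cauchy--Schwarz and a second-moment count. With $K=L=1$, the same argument gives the $O(t\sqrt n/\epsilon^2)$ sample complexity of~\cite{sss} for $n\times n$ matrices with bounded entries and nuclear norm at most $t$.

\appendices

\section{Proof of convergence of the OMIC algorithm}\label{app:conv}

\begin{lemma}\label{lem:step}
Let $A=P_\Omega R+P_{\Omega^\perp}Z$ and $Z^+=S_\Lambda(A)$. For every $W\in\R^{m\times n}$,
\begin{equation}\label{eq:step}
2\big(\cL(Z^+)-\cL(W)\big)\le\|Z-W\|_{\Fr}^2-\|Z^+-W\|_{\Fr}^2 .
\end{equation}
\end{lemma}

\begin{proof}
The block $(k,l)$ of $A-Z^+$ is obtained from $A^{(k,l)}$ by replacing each singular value $s$ by $\min(s,\lambda_{k,l})$. Its spectral norm is thus at most $\lambda_{k,l}$, and~\eqref{eq:blocks} gives $\langle A-Z^+,W\rangle\le g(W)$. Equality holds for $W=Z^+$, because $\min(s,\lambda)(s-\lambda)_+=\lambda(s-\lambda)_+$. Hence
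\[
2g(Z^+)-2g(W)\le2\langle A-Z^+,Z^+-W\rangle
=\|A-W\|_{\Fr}^2-\|A-Z^+\|_{\Fr}^2-\|Z^+-W\|_{\Fr}^2 .
\]
Now use $\|A-W\|_{\Fr}^2\le\|P_\Omega(R-W)\|_{\Fr}^2+\|Z-W\|_{\Fr}^2$ and $\|A-Z^+\|_{\Fr}^2\ge\|P_\Omega(R-Z^+)\|_{\Fr}^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:conv}]
When some weights vanish, the sublevel sets of $\cL$ need not be compact. However, $\cL(Z)$ is a continuous coercive function of the tuple $\big(P_\Omega Z,(\lambda_{k,l}Z^{(k,l)})_{k,l}\big)$, and these tuples form a finite-dimensional linear space. So $\cL$ attains its minimum $\cL^*$.

Taking $W=Z$ in~\eqref{eq:step} shows that $\cL(Z^i)$ is nonincreasing. Taking for $W$ any minimizer shows that $\|Z^i-W\|_{\Fr}$ is nonincreasing and, after summing over the first $i$ steps, that
\begin{equation}\label{eq:sum}
2i\big(\cL(Z^i)-\cL^*\big)\le\|Z^0-W\|_{\Fr}^2 .
\end{equation}
The sequence is therefore bounded and has a limit point $Z^\infty$, which is a minimizer by~\eqref{eq:sum}. Now take $W=Z^\infty$. The distances $\|Z^i-Z^\infty\|_{\Fr}$ are nonincreasing and tend to zero along a subsequence, so $Z^i\to Z^\infty$. The rate is~\eqref{eq:sum}.

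The last assertion follows for $i\ge1$ from $2i\ge i+1$. For $i=0$, the function $\theta\mapsto\cL(\theta Z^\infty)$ on $[0,\infty)$ is a polynomial of degree at most two with a minimum at $\theta=1$. It thus equals $\cL^*+\frac12(\theta-1)^2\|P_\Omega Z^\infty\|_{\Fr}^2$, and we set $\theta=0$.
\end{proof}

\section{Proof of the generalization bounds}\label{app:gen}

\textbf{Notation:} The $\sigma_\alpha$ are independent uniform signs. For a given sample, the Rademacher complexity of $\cF$ is
\[
\rad(\cF)=\frac1N\,\E_\sigma\sup_{f\in\cF}\sum_{\alpha=1}^N\sigma_\alpha f_{i_\alpha,j_\alpha}.
\]

\begin{lemma}\label{lem:key}
Let $t,C\ge0$ and $\cW=\{W\in\R^{p\times q}:\|W\|_*\le t,\ \|W\|_\infty\le C\}$. For any positions $(i_1,j_1),\dots,(i_N,j_N)\in[p]\times[q]$, not necessarily distinct,
\[
\E_\sigma\sup_{W\in\cW}\sum_{\alpha=1}^N\sigma_\alpha W_{i_\alpha,j_\alpha}
\le2\sqrt{tCN(\sqrt p+\sqrt q)} .
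\]
\end{lemma}

\begin{proof}
\textbf{Cauchy--Schwarz.} Let $W=\sum_hs_hu_hv_h^\top$ be a singular value decomposition of $W\in\cW$, and put $|W|=\sum_hs_hv_hv_h^\top$. Since $|W|^\top|W|=W^\top W$, the columns of $|W|$ have the same lengths as those of $W$, namely at most $C\sqrt p$. So for every $\Xi\in\R^{p\times q}$,
\begin{equation}\label{eq:cs}
\langle W,\Xi\rangle^2
\le\Big(\sum_hs_h\|\Xi v_h\|\Big)^2
\le t\sum_hs_h\|\Xi v_h\|^2
=t\,\big\langle|W|,\Xi^\top\Xi\big\rangle
\le tC\sqrt p\,\sum_{j=1}^q\|\Xi^\top\Xi e_j\| .
\end{equation}

\textbf{Counting.} Let $\rho_i$ and $\kappa_j$ be the numbers of indices $\alpha\in[N]$ with $i_\alpha=i$ and with $j_\alpha=j$, respectively. Put
\[
I=\{\alpha:\rho_{i_\alpha}\le\kappa_{j_\alpha}\},\qquad
\Xi=\sum_{\alpha\in I}\sigma_\alpha e_{i_\alpha}e_{j_\alpha}^\top .
\]
Then
\[
\Xi^\top\Xi e_j=\sum_{(\alpha,\beta)\in Q_j}\sigma_\alpha\sigma_\beta\,e_{j_\beta},
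\qquad
Q_j=\{(\alpha,\beta)\in I^2:\ j_\alpha=j,\ i_\beta=i_\alpha\}.
\]
There are at most $\kappa_j$ choices of $\alpha$, and for each of them at most $\rho_{i_\alpha}\le\kappa_j$ choices of $\beta$. Thus $\#Q_j\le\kappa_j^2$.

Expand $\E\|\Xi^\top\Xi e_j\|^2$ as a sum over $(\alpha,\beta),(\alpha',\beta')\in Q_j$. Each term is at most $1$, and it vanishes unless the four signs pair up, that is, unless
\[
(\alpha',\beta')=(\alpha,\beta),\qquad\text{or}\quad
(\alpha',\beta')=(\beta,\alpha),\qquad\text{or}\quad
\alpha=\beta\ \text{and}\ \alpha'=\beta' .
\]
Each case occurs at most $\kappa_j^2$ times, so $\E\|\Xi^\top\Xi e_j\|\le\sqrt3\,\kappa_j$. Since $\sum_j\kappa_j=N$, inequality~\eqref{eq:cs} and Jensen's inequality give
\[
\E\sup_{W\in\cW}\sum_{\alpha\in I}\sigma_\alpha W_{i_\alpha,j_\alpha}
\le\big(\sqrt3\,tCN\sqrt p\,\big)^{1/2}.
\]

\textbf{Transposing.} Every $\alpha\notin I$ satisfies $\kappa_{j_\alpha}\le\rho_{i_\alpha}$. Exchanging rows and columns, the same argument bounds the contribution of these indices by $(\sqrt3\,tCN\sqrt q\,)^{1/2}$. The two bounds add up to at most $\big(2\sqrt3\,tCN(\sqrt p+\sqrt q)\big)^{1/2}$, and $2\sqrt3<4$.
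\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $k,l$. Form $\bar X$ by keeping one row of $X^{(k)}$ from each cell of its partition, and form $\bar Y$ from $Y^{(l)}$ in the same way. For every vector $v$ we have $\gamma_k\|\bar Xv\|^2\le\|X^{(k)}v\|^2=\|v\|^2$. Hence $\|\bar X\|_{\mathrm{op}}\le\gamma_k^{-1/2}$, and likewise $\|\bar Y\|_{\mathrm{op}}\le\eta_l^{-1/2}$.

For $f\in\cF$, let $W=\bar Xf^{(k,l)}\bar Y^\top\in\R^{p_k\times q_l}$. The $(i,j)$ entry of $X^{(k)}f^{(k,l)}(Y^{(l)})^\top$ is the entry of $W$ indexed by the cells of $i$ and $j$. Moreover,
\[
\|W\|_\infty\le C_{k,l},\qquad
\|W\|_*\le\|\bar X\|_{\mathrm{op}}\|f^{(k,l)}\|_*\|\bar Y\|_{\mathrm{op}}\le\frac{\cM_{k,l}}{\sqrt{\gamma_k\eta_l}} .
\]
Apply Lemma~\ref{lem:key} with each $i_\alpha$ and $j_\alpha$ replaced by its cell, and sum over $k,l$. Since the supremum of a sum is at most the sum of the suprema, every sample satisfies
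\[
\rad(\cF)\le\frac2{\sqrt N}\sum_{k,l}T_{k,l}\big(\sqrt{p_k}+\sqrt{q_l}\big)^{1/2}.
\]
The standard excess risk bound (Lemma~\ref{lem:erm}) now gives~\eqref{eq:main}.

Finally, suppose that $\rank R^{(k,l)}\le r_{k,l}$. Using $m\le\bar\gamma_kp_k$ and $n\le\bar\eta_lq_l$, we get
\[
\|R^{(k,l)}\|_*\le\sqrt{r_{k,l}}\,\|X^{(k)}R^{(k,l)}(Y^{(l)})^\top\|_{\Fr}
\le C_{k,l}\sqrt{mn\,r_{k,l}}
\le C_{k,l}\sqrt{\bar\gamma_k\bar\eta_l\,p_kq_l\,r_{k,l}} .
\]
So the stated choice of $\cM_{k,l}$ is possible, and substituting it into $T_{k,l}$ gives~\eqref{eq:rank}.
\end{proof}

\section{A standard lemma}

We record the usual passage from Rademacher complexity to excess risk, so that its constants can be checked. It uses three textbook facts.
\begin{itemize}
\item \emph{Symmetrization}~\cite[Lemma~26.2]{book}:
\[
\E\sup_{f\in\cF}\big(\cR(f)-\hat\cR(f)\big)\le\frac2N\,\E\sup_{f\in\cF}\sum_\alpha\sigma_\alpha\ell(f_{i_\alpha,j_\alpha},y_\alpha).
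\]
\item \emph{Contraction}~\cite[Lemma~26.9]{book}: if $V\subset\R^N$ is bounded and each $\phi_\alpha:\R\to\R$ is $L_\ell$-Lipschitz, then
\[
\E\sup_{v\in V}\sum_\alpha\sigma_\alpha\phi_\alpha(v_\alpha)\le L_\ell\,\E\sup_{v\in V}\sum_\alpha\sigma_\alpha v_\alpha .
\]
\item \emph{McDiarmid's inequality}~\cite{mcd}: let $\Phi$ be a function of $N$ independent variables that changes by at most $d$ when one variable is changed. Then $\Phi\le\E\Phi+d\sqrt{N\log(1/\delta)/2}$ with probability at least $1-\delta$.
\end{itemize}

\begin{lemma}\label{lem:erm}
Under the hypotheses of Theorem~\ref{thm:main}, with probability at least $1-\delta$,
\[
\cR(\hat f)\le\cR(R)+2L_\ell\,\E\,\rad(\cF)+2B\sqrt{\frac{\log(1/\delta)}{2N}} .
\]
\end{lemma}

\begin{proof}
Put $\Phi=\sup_{f\in\cF}\big(\cR(f)-\hat\cR(f)\big)+\hat\cR(R)-\cR(R)$. Since $\hat\cR(\hat f)\le\hat\cR(R)$, we have $\cR(\hat f)-\cR(R)\le\Phi$. Since $\E\hat\cR(R)=\cR(R)$, symmetrization and contraction give $\E\Phi\le2L_\ell\,\E\,\rad(\cF)$. Apply McDiarmid's inequality with $d=2B/N$.
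\end{proof}

\end{document}
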